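\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cor}{cor}
\newcommand{\elltwo}[1]{\left\|{#1}\right\|_2}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\braket}[2]{\langle {#1} | {#2} \rangle}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\poly}{\mathrm{poly}}

\title{{\bf A quantum Johnson-Lindenstrauss lemma via linear size circuits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $n$ pure states in $\C^{d_1}$ and put $L = \log(n d_1/\delta)$. Sen's
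quantum Johnson-Lindenstrauss lemma~\cite{Sen} says that, with probability
$1-\delta$, a unitary drawn from a design of order $\Theta(L)$ preserves their
rescaled lengths and overlaps to within $O(\epsilon)$ inside every block of
$d_2 = O(\epsilon^{-2} L)$ coordinates. Designs of this order need
$\tilde\Omega(L \log d_1)$ gates. We obtain the same guarantee, with the same
block dimension, from an efficiently samplable circuit with $O(L)$ gates and
depth $\polylog(L)$, whenever $d_1 \geq (4L)^{10}$ is a power of two. The
circuit depends on neither $\epsilon$ nor $d_2$. For
$n/\delta \leq \poly(d_1)$ its size is linear in the number of qubits, which
we show is optimal up to a constant factor. In general its size is optimal up
to a factor of $O(\log L)$.

The proof uses no designs. It combines monotone expanders with quadratic
forms whose randomness is stored in the wiring of the circuit. We also record
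a consequence for private information retrieval.
\end{abstract}

\section{Introduction}
By the lemma of Johnson and Lindenstrauss~\cite{JL}, a random rotation
followed by a projection onto $O(\epsilon^{-2}\log n)$ coordinates preserves
the geometry of $n$ given vectors, up to scaling and an error of $\epsilon$.
When the vectors are quantum states, the projection has to be carried out by a
measurement. One applies a random unitary $U$ on $\C^{d_1}$, splits the
coordinates into blocks of size $d_2$, and measures which block the state is
in. Since the outcome cannot be chosen, it is natural to ask that \emph{every}
block be a good embedding.

Sen~\cite{Sen} proved that this holds with probability $1-\delta$ for
$d_2 = O(\epsilon^{-2}L)$, where
\[
L := \log \frac{n d_1}{\delta},
\]
if $U$ comes from an approximate unitary design of order $\Theta(L)$. He
proposed the resulting \emph{quantum Johnson-Lindenstrauss transform} as an
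algorithmic primitive comparable to the quantum Fourier transform. The first
question about such a primitive is how many gates it takes. Constructions of
designs have improved greatly since then~\cite{CHHLMT,CSBH,BH,LH,DCM}, but a
design of order $k \leq 2^{q/2}$ on $q$ qubits needs $\tilde\Omega(kq)$
gates~\cite{BHH}. No choice of design can therefore bring Sen's transform
below $\tilde\Omega(L\log d_1)$ gates. This is nearly quadratic in the number
of qubits even for a single state.

We show that $O(L)$ gates suffice (Theorem~\ref{thm:qjl}). There is no hidden
logarithmic factor and no dependence on $\epsilon$, and one draw of the circuit
serves all block dimensions at once. For instance, $\poly(d_1)$ states on
$q = \log d_1$ qubits are handled by $O(q)$ gates in depth $\polylog(q)$, even
when $\epsilon$ is exponentially small in $q$. We also prove that
$\Omega(\log d_1 + L/\log L)$ gates are necessary (Theorem~\ref{thm:lower}).
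So for $n/\delta \leq \poly(d_1)$ the gate complexity of the transform is
$\Theta(\log d_1)$.

Our circuit scrambles all the qubits, sets a constant fraction of them aside,
and repeats on the rest. There are $O(\log\log d_1)$ stages, and each must fail
with probability $2^{-\Omega(L)}$, so each uses $\Omega(L)$ random bits. Two
ideas keep the total size at $O(L)$. First, a gate with randomly chosen inputs
carries about $\log L$ random bits. We show how to use all of them, so that a
stage on $r$ qubits takes only $O(r + L/\log L)$ gates. Second, we do not
follow the length of a vector through the stages. We trace out most of the
unmeasured qubits first and follow the Frobenius norm of the traceless part of
what remains. A weak scrambling estimate controls this norm to within a
constant factor, and that gives the dependence $\epsilon^{-2}$ at no extra cost.

The result has some limitations. The circuit uses $O(L)$ ancillas, which it
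returns to zero, and gates between arbitrary qubits. The constants are very
large. We assume $d_1 \geq (4L)^{10}$; a smaller input can first be padded
with $O(\log L)$ qubits. For large $n/\delta$, a factor of at most $O(\log L)$
remains between our two bounds.

\paragraph{Related work:}
The closest result is that of Sen~\cite{Sen}, whose proof rests on Low's
concentration bounds for designs~\cite{Low}. Fawzi, Hayden and Sen~\cite{FHS}
give efficient circuits that preserve overlaps in an averaged sense. Harrow,
Montanaro and Short~\cite{HMS} prove limits on dimension reduction for mixed
states.

Reducing the dimension in stages is an idea from classical derandomisation. It
is used by Kane, Meka and Nelson~\cite{KMN}, and with orthogonal designs by
Kothari and Meka~\cite{KM} (see also~\cite{OSP}). Those papers count random
bits rather than quantum gates. Inserting recent designs into their scheme is
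the natural way to approach linear size. But it pays for a separate design at
each scale, and for a design of order $L$ on at least $\log d_2$ qubits at the
end. It thus loses an unbounded factor, and its cost grows with $1/\epsilon$.

Alternating random signs with Hadamard transforms goes back to Ailon and
Chazelle~\cite{AC}, and was used for designs in~\cite{NHKW}. The link between
four-point Pauli correlators and the purity of subsystems appears
in~\cite{HQRY}. Our condenser is a version of one due to Li and
Zhong~\cite{LZ}. Other borrowed ideas are credited where they are used.

\section{Preliminaries}
\label{sec:preliminaries}
Logarithms are to base two. We write $\elltwo{\cdot}$ for the Euclidean and
Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm. Bit strings
are added modulo two. A \emph{Pauli} is a tensor product of the Hermitian
matrices $I, X, Y, Z$. Up to a phase it equals $X^u Z^z$ for bit strings
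$u,z$. We write $H$ for a Hadamard gate on every qubit of the register at hand,
and $D_f$ for the diagonal matrix of a function $f:\bits^r \to \{\pm 1\}$.
Given powers of two $d_2 \leq d_1$, the projector onto the $j$th block of $d_2$
consecutive coordinates is $\Pi_j$. Thus $j$ is the content of the first
$\log(d_1/d_2)$ qubits.

\subsection{Circuits}
Our quantum circuits consist of Hadamard, NOT, CNOT and Toffoli gates. They
implement their unitary exactly, with ancillas that start and end in $\ket{0}$.
Our Boolean circuits have fan-in two. The construction has one global
parameter $t$, which will be $\Theta(L)$.

\begin{definition}[{\bf Cost}]
A random function or unitary has \emph{cost $O(N)$} if it is always computed
by a circuit of size $O(N)$ and depth $\polylog(t)$, and this circuit can be
sampled in expected time $\poly(t)$.
\end{definition}

If $f$ has cost $O(N)$ with $N \leq \poly(t)$, then so does $D_f$. Compute $f$
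reversibly, using trees of CNOT gates for fan-out, apply $Z$ to the answer, and
uncompute.

\subsection{Codes, expanders and finite fields}
Below, `explicit' means constructible in polynomial time. The first fact is
Spielman's code~\cite{Spielman} followed by the distance amplification
of~\cite{ABNNR}.

\begin{fact}
\label{fact:code}
There are a constant $c_1>0$ and a finite alphabet $\Sigma$ such that for all
large $R$ there is an explicit map
$\Phi:\bits^{\lfloor c_1 R\rfloor} \to \Sigma^R$, computable in size $O(R)$ and
depth $O(\log R)$, under which the images of distinct inputs agree in at most
$R/4$ positions.
\end{fact}

\begin{fact}[{\bf Monotone expanders}~\cite{BY}]
\label{fact:monotone}
There is a constant $c>0$ such that for all large $m$ there are $O(1)$
explicit, strictly increasing partial maps $\psi_l$ from $[m]$ to $[m]$ for
which $\Gamma(Y) := \bigcup_l \psi_l(Y)$ has size at least $(1+c)|Y|$ whenever
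$|Y| \leq m/2$.
\end{fact}

We always add the identity and the inverse maps to this family. Counting the
edges between $Y$ and its complement then gives
\begin{equation}
\label{eq:expansion}
|\Gamma(Y)\setminus Y| = \Omega(\min\{|Y|, m-|Y|\})
\qquad \mbox{for all } Y \subseteq [m].
\end{equation}

\begin{fact}
\label{fact:field}
(a) Multiplication in $\F_{2^e}$ has explicit circuits of size
$e\,\polylog(e)$ and depth $\polylog(e)$~\cite{Schonhage}.
(b) There are $O(e)$ triples consisting of $\F_2$-linear forms
$\alpha_l,\beta_l$ on $\F_{2^e}$ and an element $\omega_l \in \F_{2^e}$ such
that $xy = \sum_l \alpha_l(x)\beta_l(y)\omega_l$ for all $x,y$~\cite{CC,STV}.
\end{fact}

\subsection{Concentration with limited independence}
\begin{fact}
\label{fact:conc}
Let the values $f(x)$ be $40t$-wise independent uniform signs. Each of the
following holds with probability at least $1-2^{-10t}$.
\begin{enumerate}
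\item[(a)] A fixed multilinear polynomial of degree $k \leq 4$ in the signs,
whose complex coefficient vector has Euclidean norm $\sigma$, has modulus
$O(t^{k/2}\sigma)$.
\item[(b)] For a fixed traceless Hermitian matrix $N$,
$|\sum_{x,x'} N(x',x) f(x')f(x)| = O(\sqrt{t}\elltwo{N} + t\|N\|_{\rm op})$.
\end{enumerate}
\end{fact}
\begin{proof}
The absolute moments of order $10t$ are those of fully independent signs.
Bound them by Bonami's inequality~\cite{Bonami} in (a) and by the Hanson-Wright
inequality~\cite{HW,RV} in (b), and apply Markov's inequality.
\end{proof}

\section{A linear size quantum Johnson-Lindenstrauss transform}
\label{sec:qjl}
Our main technical result concerns a single Hermitian matrix. We prove it in
Section~\ref{sec:qjlproof}.

\begin{proposition}
\label{prop:qjl}
There is an absolute constant $C_0$ with the following property. Let $d_1$ and
$t$ be powers of two with $\log d_1 \leq t \leq d_1^{1/10}$. There is a random
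$d_1\times d_1$ unitary $U$ of cost $O(t)$, uniform on a multiset of size
$2^{O(t\log t)}$, such that for every Hermitian $\rho$, with probability at
least $1-2^{-t}$,
\[
\left| \frac{d_1}{d_2} \Tr[\Pi_j U \rho U^\dagger] - \Tr \rho \right|
\leq C_0 \sqrt{\frac{t}{d_2}}\, \elltwo{\rho}
\]
for all powers of two $d_2$ with $t \leq d_2 \leq d_1$ and all
$j \in [d_1/d_2]$.
\end{proposition}

The main theorem follows by a union bound.

\begin{theorem}
\label{thm:qjl}
There is an absolute constant $C$ with the following property. Let
$0<\delta<1/4$ and $L = \log(nd_1/\delta)$, where $d_1 \geq (4L)^{10}$ is a
power of two. There is a random $d_1 \times d_1$ unitary $U$, implemented by a
circuit with $O(L)$ gates and depth $\polylog(L)$ that can be sampled in
expected time $\poly(L)$, such that the following holds for any pure states
$\ket{v_1},\ldots,\ket{v_n} \in \C^{d_1}$. With probability at least
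$1-\delta$, for every $0<\epsilon<1/4$ and every power of two $d_2$ with
$C\epsilon^{-2}L \leq d_2 \leq d_1$,
\begin{align*}
\elltwo{\Pi_j U\ket{v_i}} &\in (1\pm\epsilon)\sqrt{d_2/d_1}
&& \forall i\in[n],\ j \in [d_1/d_2],\\
\left|\braket{v_i(j,U)}{v_{i'}(j,U)} - \braket{v_i}{v_{i'}}\right|
&\leq 2\epsilon
&& \forall i,i'\in[n],\ j \in [d_1/d_2],
\end{align*}
where $\ket{v_i(j,U)} := \Pi_jU\ket{v_i}/\elltwo{\Pi_jU\ket{v_i}}$. The unitary
$U$ is described by $O(L\log L)$ bits.
\end{theorem}
\begin{proof}
Let $t$ be a power of two in $[2L,4L]$. Apply Proposition~\ref{prop:qjl} to the
Hermitian real and imaginary parts of the matrices $\ket{v_{i'}}\bra{v_i}$. Up
to sign there are at most $n^2$ nonzero such parts, each of Frobenius norm at
most one, and $n^2 2^{-t} \leq \delta$. So for $C$ large enough, with
probability at least $1-\delta$ all the numbers
\[
g_{ii'} := \frac{d_1}{d_2}\bra{v_i}U^\dagger \Pi_j U\ket{v_{i'}}
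\]
satisfy
$|g_{ii'} - \braket{v_i}{v_{i'}}| \leq 2C_0\sqrt{t/d_2} \leq \epsilon$. The
case $i=i'$ gives the first claim. The overlap of the normalised states is
$g_{ii'}/\nu$, where $\nu = \sqrt{g_{ii}g_{i'i'}} \in 1\pm\epsilon$. It has
modulus at most one, so it differs from $g_{ii'}$ by at most
$|1-\nu| \leq \epsilon$. This gives the second claim.
\end{proof}

The next theorem shows that few gates can be saved, even with arbitrary gates
and even if only the lengths have to be preserved.

\begin{theorem}
\label{thm:lower}
Let $0<\epsilon,\delta<1/4$, and let $d_2<d_1$ be powers of two. Let $U$ be a
random unitary that is always implemented, with ancillas, by at most $N$
arbitrary gates on at most three qubits each. Suppose that for any $n$ states
the first conclusion of Theorem~\ref{thm:qjl} holds for this $\epsilon$ and
$d_2$ with probability at least $1-\delta$. Then
\[
N = \Omega\left(\log\frac{d_1}{d_2} + \log\frac{1}{\epsilon}
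+ \frac{\log(n/\delta)}{\log L}\right).
\]
In particular $N = \Omega(\log d_1 + L/\log L)$ if $d_2 = O(\epsilon^{-2}L)$
and $d_1 \geq (4L)^{10}$.
\end{theorem}
\begin{proof}
A circuit that succeeds on $\ket{0\cdots0}$ touches every qubit of the block
name. Hence $3N \geq \log(d_1/d_2) \geq 1$.

Next let $\ket{v}$ be a product of independent Haar random qubits, and let
$p := \bra{v}U^\dagger Z_1U\ket{v}$, where $Z_1$ acts on the first qubit. Then
$|p| \leq 1$ always, and $|p| \leq 2\epsilon$ with probability at least $3/4$.
So $\E\log(1/|p|) = \Omega(\log(1/\epsilon))$. Now fix $U$. The unitary
$U^\dagger Z_1U$ acts on $k \leq 3N+1$ qubits, so one of its Pauli coefficients
has modulus at least $2^{-k}$. These are the coefficients of $p$ as a
multi-affine function of the Bloch vectors. For $b$ uniform on the sphere,
$c\cdot b$ is uniform on $[-\elltwo{c},\elltwo{c}]$, and therefore
\[
\E_b \log|c_0 + c\cdot b| \geq \log\max_{0\leq i\leq 3}|c_i| - O(1).
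\]
Applying this to one qubit at a time gives $\E_v\log(1/|p|) = O(k)$. Hence
$N = \Omega(\log(1/\epsilon))$.

Finally, group the circuits by their layout and by their gates up to precision
$1/(10N)$. This gives $\nu = (N+\log d_1)^{O(N)}$ classes, each of diameter at
most $1/10$ in operator norm. If $U$ and $U_0$ lie in the same class, then
\[
\elltwo{\Pi_1 U U_0^\dagger\ket{0\cdots0}} \geq 0.9 > (1+\epsilon)\sqrt{d_2/d_1}.
\]
So a single state makes a whole class fail. Choosing such states for the $n$
likeliest classes gives $\delta \geq \min\{1,n/\nu\}$. Thus
$\nu \geq n/\delta$, which gives the third term. The last sentence of the
theorem follows from
$\log(d_1/d_2)+2\log(1/\epsilon) \geq \log(d_1/L)-O(1)$.
\end{proof}

\section{A toy application}
\label{sec:application}
We revisit the private information retrieval protocol
of~\cite[Section~4]{Sen}. Alice holds a nonempty set $S\subseteq[m]$ of size at
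most $k \ll \log m$, where $m$ is a large power of two. Bob holds $x\in[m]$ and
wants to learn whether $x \in S$ while revealing little about $x$. He draws
$U$, applies it to $\Theta(k^2)$ copies of $\ket{x}$, measures the block names,
and sends them to Alice along with the name of $U$. Alice returns the matching
normalised projections of $U\ket{S}$, where $\ket{S}$ is the uniform
superposition over $S$. Bob decides by SWAP tests. The accuracy is
$\epsilon = 0.01k^{-3}$.

Apply Theorem~\ref{thm:qjl} to $\ket{x}$ and $\ket{S}$ with $\delta = 1/m$, so
that $L = O(\log m)$. The projected overlaps have modulus at least
$k^{-1/2}-2\epsilon$ if $x\in S$, and at most $2\epsilon$ otherwise. Hence
$\Theta(k^2)$ SWAP tests decide correctly with probability at least $3/4$.
Bob's message is within $O(\epsilon k^2+\delta) = O(1/k)$ in total variation of
a distribution that does not depend on $x$. Alice sends
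$O(k^2(\log k+\log\log m))$ qubits, as in~\cite{Sen}.

The gain is on Bob's side. His whole quantum computation now has
$O(k^2\log m)$ gates, a constant number for each qubit of his copies of
$\ket{x}$. The name of $U$ takes $O(\log m\log\log m)$ bits, in place of the
$O(k^6\log^2 m)$ bits in~\cite{Sen}.

\section{Proof of Proposition~\ref{prop:qjl}}
\label{sec:qjlproof}
If $t$ is bounded then so is $d_1$, and $U=I$ works. So we assume that $t$
exceeds a large absolute constant. The lengths $m$, $r$ and $R$ to which we
apply the constructions below are all $\Omega(\log t)$, so they are large too.
Separate copies of a random object are always independent. When we apply an
estimate to one part of the circuit, we condition on all the earlier parts.

\subsection{A condenser}
We need a `somewhere condenser' of linear size. The maps below are essentially
those of Li and Zhong~\cite{LZ}, whose analysis for general sources uses the
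polynomial Freiman-Ruzsa theorem. We need output rate close to one, and give a
direct proof in the spirit of Ar{\i}kan's polarisation~\cite{Arikan}.

\begin{lemma}
\label{lem:condenser}
For all constants $\alpha,\beta\in(0,1)$ there is a constant $\ell$ such that
for all large $m$ there are $O(1)$ explicit maps
$E_l:\bits^{2^\ell m}\to\bits^m$ with the following properties. Every output
bit is the parity of $O(1)$ input bits. If $S\subseteq\bits^m$ and
$|S|\leq 2^{(1-\beta)m}$, then at most $2^{\alpha 2^\ell m}$ inputs $x$ have
$E_l(x)\in S$ for all $l$.
\end{lemma}
\begin{proof}
Take the maps $\psi_l$ of Fact~\ref{fact:monotone}. For $b\in\bits^m$, let
$T_lb$ have the bit $b_k$ in position $\psi_l(k)$, and zeros outside the image
of $\psi_l$. The \emph{basic maps} send $(a,b)\in\bits^{2m}$ to $a$, to $b$,
and to the strings $a+T_lb$. Let $S^+$ be the set of pairs that every basic map
sends into $S$. Clearly $|S^+|\leq|S|^2$. We claim that, for some constant
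$\eta>0$,
\begin{equation}
\label{eq:step}
2^{\alpha m}\leq|S|\leq 2^{(1-\beta)m}
\quad\Longrightarrow\quad |S^+|\leq 2^{-2\eta m}|S|^2 .
\end{equation}
Given this, passing from $S$ to $S^+$ never raises the rate (the logarithm of
the size divided by the length), and lowers it by at least $\eta$ while it is
above $\alpha$. The lemma follows with $\ell=\lceil1/\eta\rceil$, taking the
$E_l$ to be all $\ell$-fold compositions of basic maps.

We start with a general observation. Let $C=(C_1,\ldots,C_m)$ be bits adapted
to a filtration $(\mathcal F_j)$, and let
$\pi_j=\Pr[C_j=1\mid\mathcal F_{j-1}]$. Let $\iota_j$ be $-\log\pi_j$ if
$C_j=1$ and $-\log(1-\pi_j)$ otherwise, and put $J=\sum_j\iota_j$. Let $h$ be
the binary entropy. The variables $\xi_j=\iota_j-h(\pi_j)$ are martingale
differences with $\E[2^{|\xi_j|}\mid\mathcal F_{j-1}]\leq4$. Also
$\E[2^J\mathbf 1_{C=c}]\leq1$ for every string $c$. By Chernoff's method and
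Markov's inequality, for a small constant $\zeta>0$,
\begin{equation}
\label{eq:martingale}
\Pr\Big[\big|J-\sum_jh(\pi_j)\big|>\zeta m\Big]\leq2^{-\Omega(\zeta^2m)},
\qquad
\Pr\big[C\in S,\ J>\log|S|+\zeta m\big]\leq2^{-\zeta m}.
\end{equation}

Let $A,B$ be independent and uniform on $S$. Put
$p_j=\Pr[A_j=1\mid A_{<j}]$, $p'_j=\Pr[B_j=1\mid B_{<j}]$, $x_j=h(p_j)$ and
$y_j=h(p'_j)$. For $C=A$ or $C=B$ with its own filtration, $J=\log|S|$. For
$C=A+T_lB$, let $\mathcal F_{j-1}$ be generated by $A_{<j}$ and $B_{<k(j)}$.
Here $k(j)$ is the least $k$ in the domain of $\psi_l$ with $\psi_l(k)\geq j$,
or $m+1$ if there is none. Since $\psi_l$ is strictly increasing, $C$ is
adapted. Its conditional probabilities are $\pi_j^{(l)}=p_j*p'_k$ if
$j=\psi_l(k)$, and $\pi_j^{(l)}=p_j$ outside the image of $\psi_l$, where
$p*p'=p(1-p')+p'(1-p)$. By (\ref{eq:martingale}), outside an event of
probability $2^{-\Omega(\zeta^2m)}$, the condition $(A,B)\in S^+$ implies
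\begin{equation}
\label{eq:profile}
\sum_jx_j,\ \sum_jy_j\ \in\ \log|S|\pm\zeta m,
\qquad
\sum_jh(\pi_j^{(l)})\leq\log|S|+2\zeta m\quad\mbox{for all }l.
\end{equation}
So (\ref{eq:step}) follows once we show that (\ref{eq:profile}) is impossible
for small $\zeta$.

The function $1-h(p)$ is a power series in $(1-2p)^2$ with nonnegative
coefficients and no constant term, and $1-2(p*p')=(1-2p)(1-2p')$. Together with
the standard bound $h(p')^2\leq4p'(1-p')$, this gives
\[
1-h(p*p')\leq(1-2p')^2(1-h(p))\leq(1-h(p')^2)(1-h(p)).
\]
Equivalently, $h(p*p')\geq h(p)+h(p')^2(1-h(p))$. Use this in
(\ref{eq:profile}) for each $\psi_l$, and once more for the identity map with
the roles of $p$ and $p'$ exchanged. We get
\[
\sum_{k \in \mathrm{dom}\,\psi_l} y_k^2(1-x_{\psi_l(k)})\leq3\zeta m,
\qquad
\sum_jx_j^2(1-y_j)\leq3\zeta m .
\]
By Cauchy-Schwarz, the same sums without the squares are at most
$\sqrt{3\zeta}\,m$. Now form random sets $X,Y\subseteq[m]$ by including each
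$j$ with probability $x_j$ and $y_j$ respectively, all independently. Then
\[
\E|\Gamma(Y)\setminus Y|
\leq\sum_l\E|\psi_l(Y)\setminus X|+\E|X\setminus Y|=O(\sqrt\zeta\,m).
\]
If $\zeta\leq\min\{\alpha,\beta\}/4$, Chebyshev's inequality gives
$\alpha m/2\leq|Y|\leq(1-\beta/2)m$ with probability at least $1/2$. By
(\ref{eq:expansion}) the left side is then $\Omega(\min\{\alpha,\beta\}m)$.
This is a contradiction for small $\zeta$.
\end{proof}

\subsection{Random signs from random wiring}
The next lemma saves the factor $\log t$. It gives a family of sign functions
indexed by tags, each of which stays random when three others are revealed.
Letting the symbols of a codeword select among independent random choices is an
idea from linear size hashing~\cite{IKOS}. The tags play the role of the advice
strings in non-malleable extractors~\cite{CGL}.

\begin{lemma}
\label{lem:tagged}
There is an absolute constant $c_0\in(0,1)$ such that for
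$40\log t\leq m\leq t$ there is a random function
$g:\bits^{\lfloor c_0m\rfloor}\times\bits^m\to\{\pm1\}$ of cost
$O(m+t/\log t)$ with the following property. Fix a tag $y$ and at most three
tags $y'\neq y$. Let $a:\bits^m\to\C$ depend on $g$ only through the functions
$g(y',\cdot)$. Then with probability at least $1-2^{-20t}$,
\[
\Big|\sum_wa(w)g(y,w)\Big|\leq2^{(1-c_0)m}\max_w|a(w)|.
\]
\end{lemma}
\begin{proof}
\emph{Construction.}
Let $R=\max\{\lfloor m/2\rfloor,\lceil t^{0.95}\rceil\}$. Take $\Phi$ from
Fact~\ref{fact:code}, put $c_0=\min\{c_1/3,1/(1000|\Sigma|)\}$, and pad the
tags with zeros.

We need a map $\phi:\bits^{\lfloor m/2\rfloor}\to\F_2^R$ such that, on a
uniform input, every nonzero parity of the output has bias at most $2^{-m/5}$.
If $R=\lfloor m/2\rfloor$, take the identity. Otherwise we follow~\cite{AGHP}.
Let $e=\lfloor m/4\rfloor$, read elements $u,v\in\F_{2^e}$ from the input, and
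output the first $R$ bits of $(v,vu,vu^2,\ldots)$. A nonzero parity is the
field trace of $v\,p(u)$ for a nonzero polynomial $p$ of degree less than $R$.
Its bias is therefore at most $R2^{-e}\leq2^{-m/5}$. In this case $\phi$ takes
$O(R/e)$ multiplications, so by Fact~\ref{fact:field}(a) its size is
$t^{0.95}\polylog(t)$.

Let $k=\lceil C_1t/(R\log t)\rceil$ for a large constant $C_1$, and note that
$k\leq R^{0.1}$. For each $\sigma\in\Sigma$, let $G_\sigma$ be the sum over
$\F_2$ of $k$ independent uniform $R\times R$ permutation matrices. Let $G(y)$
be the matrix whose $i$th row is the $i$th row of $G_{\Phi(y)_i}$. With
$w',w''$ the first and last $\lfloor m/2\rfloor$ bits of $w$, define
\[
g(y,w):=(-1)^{\phi(w')^TG(y)\phi(w'')}.
\]
Computing all the vectors $G_\sigma\phi(w'')$ takes $O(kR)$ gates. Computing
$\Phi(y)$, selecting the entries and taking the inner product takes $O(R)$
more. So the cost is $O(m+t/\log t)$.

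\emph{Conditioning.}
In at least $R/4$ positions, $\Phi(y)$ differs from all the $\Phi(y')$. So
there are a symbol $\sigma$ and a set $\mathcal I$ of $N\geq R/(4|\Sigma|)$
positions at which $\Phi(y)$ equals $\sigma$ and no $\Phi(y')$ does. Condition
on everything except the rows in $\mathcal I$ of the $k$ permutation matrices
of $G_\sigma$. This fixes each $g(y',\cdot)$, and hence $a$. It also fixes the
rows of $G(y)$ outside $\mathcal I$. The other rows form an $N\times R$ matrix
$G$, given by $k$ independent uniform bijections from $\mathcal I$ onto fixed
sets. Each row and each column of $G$ has at most $k$ ones.

\emph{A rank bound.}
A given row arises from at most $k^{2k}R^{k/2}\leq R^{0.7k}$ tuples in $[R]^k$.
Indeed, there are at most $k^k$ partitions of a tuple into classes of equal
entries. There are at most $k^k$ ways to match the odd classes to the support
of the row, and there are at most $k/2$ even classes. So $G$ takes any given
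value with probability at most
\[
R^{0.7kN}/(N!)^k\leq R^{-kN/4}.
\]
Fix a matrix $G'$. Any matrix is determined by the rows and columns passing
through a largest nonsingular square submatrix. So if $G-G'$ has rank at most
$N/20$, then $G$ is determined by the positions and contents of at most $N/20$
of its rows and at most $N/20$ of its columns. This leaves at most
$4^R(R+1)^{kN/10}$ values of $G$. Hence, for $C_1$ large enough,
\begin{equation}
\label{eq:rank}
\Pr[\mathrm{rank}(G-G')\leq N/20]
\leq4^R(R+1)^{kN/10}R^{-kN/4}\leq R^{-kN/10}\leq2^{-50t}.
\end{equation}

\emph{Conclusion.}
Let $g_1,g_2$ be conditionally independent copies of $g(y,\cdot)$, and let $M$
be the difference of their matrices. By (\ref{eq:rank}), $M$ has rank above
$N/20$ except with probability $2^{-50t}$. In that case, averaging first over
$w'$,
\[
\Big|\E_wg_1(w)g_2(w)\Big|\leq\Pr_{w''}[M\phi(w'')=0]+2^{-m/5}
\leq2^{-N/20}+2\cdot2^{-m/5}\leq2^{-3c_0m}.
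\]
We finish as in the proof of the Johnson bound. Scale so that $\max|a|=1$. Let
$\mathcal B$ be the set of $g_1$ with $|\E_wa(w)g_1(w)|>2^{-c_0m}$, and let $p$
be its probability. For $g_1\in\mathcal B$ let $\theta(g_1)$ be the phase that
makes this average positive, and let $\theta=0$ outside $\mathcal B$. By
Cauchy-Schwarz,
\[
p^22^{-2c_0m}
\leq\Big|\E_wa(w)\E_{g_1}\theta(g_1)g_1(w)\Big|^2
\leq\E_w\Big|\E_{g_1}\theta(g_1)g_1(w)\Big|^2
\leq p^22^{-3c_0m}+2^{-50t}.
\]
Since $m\leq t$, it follows that $p\leq2^{-20t}$.
\end{proof}

Lemma~\ref{lem:tagged} is useful only when the weights $a$ are very well
spread. The condenser relaxes this requirement.

\begin{lemma}
\label{lem:signs}
For every constant $\alpha\in(0,1)$ there are constants $\gamma,C_2>0$ such
that for $C_2\log t\leq r\leq t$ there is a random $f:\bits^r\to\{\pm1\}$ of
cost $O(r+t/\log t)$ with the following property. Let $\mathcal W$ be a finite
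set, $a:\mathcal W\to\C$ and $1 \leq k\leq4$. Let
$x_1,\ldots,x_k:\mathcal W\to\bits^r$ satisfy $x_1(\omega)\neq x_i(\omega)$ for
all $\omega$ and all $i\geq2$. Put
\[
A=\sum_\omega|a(\omega)|,
\qquad
B=\max_x\sum_{\omega:\,x_1(\omega)=x}|a(\omega)|.
\]
Then with probability at least $1-2^{-10t}$,
\[
\Big|\sum_\omega a(\omega)\prod_{i=1}^kf(x_i(\omega))\Big|
\leq2^{-\gamma r}A+2^{\alpha r}B.
\]
\end{lemma}
\begin{proof}
Let $\beta=c_0/10$. Apply Lemma~\ref{lem:condenser} with parameters $\alpha/2$
and $\beta$, take $m=\lceil r/2^\ell\rceil$, and pad inputs with zeros to
length $2^\ell m\leq2r$. Cut the $r$ input positions into $O(1)$ chunks of
length at most $\beta m/3$. For each ordered triple $b$ of chunks, let the tag
$y_b(x)$ be the content of $x$ on these chunks, padded with zeros. With
independent functions $g_{l,b}$ from Lemma~\ref{lem:tagged}, define
\[
f(x):=\prod_{l,b}g_{l,b}(y_b(x),E_l(x)).
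\]
There are $O(1)$ factors, so the cost is as claimed.

Let $S$ be the set of $w \in \bits^m$ such that, for some $l$, the terms with
$E_l(x_1(\omega))=w$ have total weight $\sum|a(\omega)|>2^{-(1-2\beta)m}A$.
Then $|S|=O(2^{(1-2\beta)m})\leq2^{(1-\beta)m}$. By
Lemma~\ref{lem:condenser}, the terms with $E_l(x_1(\omega))\in S$ for all $l$
contribute at most $2^{\alpha r}B$.

For each remaining $\omega$, choose $l$ with $E_l(x_1(\omega))\notin S$, and
choose $b$ with $y_b(x_1(\omega))\neq y_b(x_i(\omega))$ for all $i\geq2$. Sort
these terms into $O(2^{4\beta m})$ classes according to $l$, $b$ and the $k$
tags. Fix a class, let $y$ be its first tag, and condition on all the factors
other than $g_{l,b}$. Collecting terms by $w=E_l(x_1(\omega))$ writes the sum
over the class as $\sum_w\tilde a(w)g_{l,b}(y,w)$. Here $\tilde a$ depends on
$g_{l,b}$ only at the other tags, and $\max|\tilde a|\leq2^{-(1-2\beta)m}A$. By
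Lemma~\ref{lem:tagged}, the class contributes at most $2^{(2\beta-c_0)m}A$,
except with probability $2^{-20t}$. So, except with probability $2^{-10t}$, all
the classes together contribute $O(2^{(6\beta-c_0)m})A\leq2^{-\beta m}A$. Take
$\gamma=\beta2^{-\ell}$.
\end{proof}

The property in Lemma~\ref{lem:signs} survives multiplying $f$ by an
independent random sign function, because the new signs can be absorbed into
$a$. So a single $f$ can satisfy the lemma for two values of $\alpha$.

\subsection{Scrambling}
\begin{definition}[{\bf Correlator}]
For a Hermitian operator $\Delta$ on at least $b$ qubits, $\cor_b(\Delta)$ is
the maximum of $|\Tr[\Delta P\Delta Q]|$ over pairs of Paulis $(P,Q)\neq(I,I)$
acting on the first $b$ qubits.
\end{definition}

Let $d=2^r$. A \emph{round} with sign function $f$ maps an operator $\Delta$ on
$r$ qubits to $\Delta'=HD_f\Delta D_fH$. Direct calculation gives
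\begin{equation}
\label{eq:round}
\Delta'(i,i+s)=\frac1d\sum_z(-1)^{i\cdot z}c(s,z),
\qquad
c(s,z):=\sum_x(-1)^{s\cdot x}\Delta(x+z,x)f(x+z)f(x).
\end{equation}
Write $\mu_s(\Delta):=\sum_i|\Delta(i,i+s)|^2$, so that
$\sum_s\mu_s(\Delta)=\elltwo{\Delta}^2$. From (\ref{eq:round}),
\begin{equation}
\label{eq:round2}
c(s,0)=\Tr[Z^s\Delta],
\qquad
\Tr[Z^z\Delta']=c(0,z),
\qquad
\mu_s(\Delta')=\frac1d\sum_z|c(s,z)|^2.
\end{equation}

\begin{lemma}
\label{lem:weak}
There are constants $\kappa,C_3>0$ such that for $C_3\log t\leq r\leq t$ there
is a random unitary $V_r$ on $r$ qubits, of cost $O(r+t/\log t)$, with the
following property. For every traceless Hermitian $\Delta$, with probability
$1-O(2^{-6t})$,
\[
\cor_r(V_r\Delta V_r^\dagger)\leq2^{-\kappa r}\elltwo{\Delta}^2.
\]
\end{lemma}
\begin{proof}
Let $\gamma_1\leq1/4$ be an exponent $\gamma$ that Lemma~\ref{lem:signs}
provides for $\alpha=1/4$, and let $\gamma_2$ be one for $\alpha=\gamma_1$. Let
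$f_1,\ldots,f_4$ be independent, each satisfying that lemma for both values of
$\alpha$. Define
\[
V_r:=D_{f_4}HD_{f_3}HD_{f_2}HD_{f_1}.
\]
Assume $\elltwo{\Delta}=1$, and put $\eta=4d^{-2\gamma_1}$.

Consider one round $\Delta\mapsto\Delta'$. In Lemma~\ref{lem:signs} take
$\mathcal W=\bits^r$, $x_1(\omega)=\omega$ and $\alpha=1/4$. Then
$A\leq\sqrt d\elltwo{a}$ and $B\leq\elltwo{a}$, so the sum has squared modulus
at most $\eta d\elltwo{a}^2$. We use this in two ways.

With $k=1$, it gives $|\bra{i}HD_f\ket{v}|^2\leq\eta$ for all $i$ and all $v$
in an orthonormal eigenbasis of $\Delta$. So every row of $\Delta'$, and hence
every column, has squared norm $\bra{i}\Delta'^2\ket{i}\leq\eta$.

With $k=2$, it gives $|c(s,z)|^2\leq\eta d\,\mu_z(\Delta)$ for all $s$ and all
$z\neq0$. Also $c(0,0)=0$ and $|c(s,0)|^2\leq d\,\mu_0(\Delta)$. By
(\ref{eq:round2}), $\mu_0(\Delta')\leq\eta$ and
$\mu_s(\Delta')\leq\eta+\mu_0(\Delta)$.

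Now let $\Lambda$ be the operator after two rounds or after three, and let $f$
be the next sign function. By the above, all rows and columns of $\Lambda$ have
squared norm at most $\eta$, and $\mu_s(\Lambda)\leq2\eta$ for all $s$. Let
$\tilde\Lambda=D_f\Lambda D_f$. Let $P$ and $Q$ equal $X^uZ^z$ and
$X^{u'}Z^{z'}$ up to phases, with $u\neq0$. Then
\[
\Tr[\tilde\Lambda P\tilde\Lambda Q]
=\sum_{x,x'}a(x,x')f(x)f(x')f(x+u)f(x'+u'),
\]
where $a$ does not depend on $f$ and
$|a(x,x')|=|\Lambda(x',x)|\,|\Lambda(x+u,x'+u')|$. By Cauchy-Schwarz, the terms
with $x'\in\{x,x+u'\}$ contribute at most $4\eta$. In every other term, $x$
differs from the other three arguments of $f$. So Lemma~\ref{lem:signs} applies
with $x_1=x$, and Cauchy-Schwarz gives $A\leq1$ and $B\leq\eta$. Taking
$\alpha=\gamma_1$, we get
\[
|\Tr[\tilde\Lambda P\tilde\Lambda Q]|
\leq4\eta+d^{-\gamma_2}+4d^{-\gamma_1}\leq d^{-\kappa}
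\]
for a constant $\kappa>0$. By cyclicity of the trace, the same bound holds when
$u'\neq0$.

For $f=f_4$ this covers all pairs with $(u,u')\neq(0,0)$. If $P=Z^z$ and
$Q=Z^{z'}$, then both commute with $D_{f_4}$, and conjugation by $H$ turns them
into $X^z$ and $X^{z'}$. These pairs are covered by $f=f_3$. We used
Lemma~\ref{lem:signs} $O(d^4)=O(2^{4t})$ times.
\end{proof}

Small correlators control the effect of tracing out or measuring some qubits.

\begin{lemma}
\label{lem:peel}
Let $\Delta$ be Hermitian, and let $\mathcal A$ be a set of $m$ of its qubits.
Suppose that $|\Tr[\Delta P\Delta Q]|\leq\eta\elltwo{\Delta}^2$ for all Paulis
$(P,Q)\neq(I,I)$ on $\mathcal A$. Let $M$ be a tensor product on $\mathcal A$
of $a$ factors $I$ and $m-a$ factors $I\pm Z$. Then
\[
\elltwo{\Tr_{\mathcal A}[M\Delta]}^2\leq2^{-a}(1+8^m\eta)\elltwo{\Delta}^2.
\]
\end{lemma}
\begin{proof}
For every operator $N$ we have $I\otimes\Tr_{\mathcal A}N=2^{-m}\sum_PPNP$,
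where $P$ runs over the Paulis on $\mathcal A$. Since
$\Tr_{\mathcal A}[M\Delta]$ is Hermitian, its squared norm equals
\[
2^{-m}\sum_P\Tr[\Delta(PM)\Delta(PM)].
\]
Expand each copy of $M$ as a signed sum of $2^{m-a}$ distinct Paulis. This
gives $4^{2m-a}$ terms, each a phase times some $\Tr[\Delta P'\Delta Q']$.
Exactly $2^{m-a}$ of them have $P'=Q'=I$. So the total is at most
$2^{-m}(2^{m-a}+4^{2m-a}\eta)\elltwo{\Delta}^2$.
\end{proof}

We also need $\Tr[P\Delta]$ to be much smaller than $\elltwo{\Delta}$, whereas
in general it can be as large as $2^{r/2}\elltwo{\Delta}$. A constant number of
nested scramblers achieves this.

\begin{lemma}
\label{lem:strong}
There are constants $\lambda\in(0,1)$ and $C_4\geq20$ such that for
$C_4\log t\leq r\leq t$ there is a random unitary $W_r$ on $r$ qubits, of cost
$O(r+t/\log t)$, with the following property. Let $b=\lfloor r/4\rfloor$. For
every traceless Hermitian $\Delta$, with probability $1-O(2^{-4t})$, the
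operator $\Delta'=W_r\Delta W_r^\dagger$ satisfies
\[
\cor_b(\Delta')\leq2^{-\lambda r}\elltwo{\Delta}^2,
\qquad
|\Tr[P\Delta']|\leq2^{-\lambda r}\elltwo{\Delta}
\]
for all Paulis $P$ on the first $b$ qubits.
\end{lemma}
\begin{proof}
Choose integers $r=b_0>b_1>\cdots>b_K=b$ with $K=O(1)$ and
$b_k-b_{k+1}\leq\kappa b/3$. Let $W_r=V_{b_K}\cdots V_{b_0}$, where $V_{b_k}$
acts on the first $b_k$ qubits. Assume $\elltwo{\Delta}=1$, and let $\Delta_k$
be the operator just after $V_{b_k}$.

For the first bound, put $\eta_k=\cor_{b_k}(\Delta_k)$. By
Lemma~\ref{lem:weak}, $\eta_0\leq2^{-\kappa r}$. Let $\Delta^\parallel$ be the
average of $P\Delta_kP$ over the Paulis $P$ on the first $b_{k+1}$ qubits. This
is an orthogonal projection of $\Delta_k$, so
\[
\|\Delta^\parallel\|_2^2=\Tr[\Delta_k\Delta^\parallel]\leq4^{-b}+\eta_k.
\]
Write $\Delta_k-\Delta^\parallel=\sum_E\Delta_E\otimes E$, where $E$ runs over
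an orthonormal Hermitian basis for the operators on the other qubits. Each
$\Delta_E$ is traceless and Hermitian, and
$\sum_E\elltwo{\Delta_E}^2\leq1$. For Paulis on the first $b_{k+1}$ qubits, the
trace that defines the correlator of such a sum splits into the corresponding
traces for the $\Delta_E$. Apply Lemma~\ref{lem:weak} to each $\Delta_E$, and
bound the terms involving $\Delta^\parallel$ by Cauchy-Schwarz. This gives
\[
\eta_{k+1}\leq2^{-\kappa b}+2\sqrt{4^{-b}+\eta_k}.
\]
Since $K=O(1)$, we get $\eta_K\leq2^{-\Omega(r)}$.

For the second bound, let $\Lambda_k$ be the reduced operator on the first
$b_k$ qubits just before $V_{b_k}$. It is traceless, and $\Lambda_{k+1}$ is a
partial trace of $V_{b_k}\Lambda_kV_{b_k}^\dagger$. Lemma~\ref{lem:weak} and
Lemma~\ref{lem:peel} with $M=I$ give
$\elltwo{\Lambda_{k+1}}^2\leq2\cdot2^{-(b_k-b_{k+1})}\elltwo{\Lambda_k}^2$.
Hence
\[
|\Tr[P\Delta']|\leq2^{b/2}\elltwo{\Lambda_K}=O(2^{b-r/2})=O(2^{-r/4}).
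\]
We used Lemma~\ref{lem:weak} $O(4^r)=O(2^{2t})$ times.
\end{proof}

\subsection{The last $O(\log t)$ qubits}
On a short register we can afford exact $O(t)$-wise independence. The circuit
combines the baby-step giant-step evaluation of~\cite{PS} with Lupanov's method
for linear maps~\cite{Lupanov}.

\begin{lemma}
\label{lem:kwise}
For $r=\Theta(\log t)$ there is a random $f:\bits^r\to\{\pm1\}$ of cost $O(t)$
whose values are $40t$-wise independent uniform signs.
\end{lemma}
\begin{proof}
Let $w=\lceil\log(2r)\rceil$ and $e=w\lceil r/w\rceil$, and view the inputs as
elements of $\F_{2^e}$. A decomposition as in Fact~\ref{fact:field}(b) can be
found in time $\poly(t)$. Indeed, evaluation and interpolation reduce one
product in $\F_{2^e}$ to $2e/w-1$ products in $\F_{2^w}$, and for that field
exhaustive search takes time $2^{O(w^2)}$.

Let $N=\lceil\sqrt{40t}\rceil$. Take independent uniform matrices
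$G_l\in\F_2^{N\times N}$, and put $f=(-1)^\varphi$ with
\[
\varphi(x)=\sum_l\sum_{0\leq a,b<N}G_l(a,b)\,\alpha_l(x^a)\,\beta_l(x^{bN}).
\]
A fixed linear map sends the vector $(\alpha_l(x^a)\beta_l(x^{bN}))_{l,a,b}$ to
$(1,x,\ldots,x^{N^2-1})$. By the Vandermonde determinant, these vectors are
linearly independent for any $N^2$ distinct inputs. So $f$ is $N^2$-wise
independent.

All the bits $\alpha_l(x^a)$ and $\beta_l(x^{bN})$ can be computed with
$N\,\polylog(t)$ gates. To multiply a vector by the fixed matrix $G_l$, split
its entries into groups of $\lfloor\log N\rfloor$ and compute all the subset
sums of each group. Each output is then a sum of one value from each group.
This takes $O(N^2/\log N)$ gates. There are $O(\log t)$ matrices, so the total
is $O(t)$.
\end{proof}

\begin{definition}[{\bf Test}]
For $0\leq a\leq r-\log t$, a \emph{test of order $a$} on $r$ qubits is an
operator
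\[
M=I^{\otimes a}\otimes(I\pm Z)\otimes\cdots\otimes(I\pm Z)\otimes
I^{\otimes\log t}
\]
with any choice of signs.
\end{definition}

\begin{lemma}
\label{lem:final}
For $10\log t\leq r\leq C_4\log t$ there is a random unitary $F$ on $r$ qubits,
of cost $O(t)$, with the following property. For every traceless Hermitian
$\Delta$, with probability $1-O(2^{-4t})$, for all $a$ and all tests $M$ of
order $a$,
\[
|\Tr[MF\Delta F^\dagger]|=O(2^{-a/2})\elltwo{\Delta}.
\]
\end{lemma}
\begin{proof}
Let $F$ consist of five rounds, with signs from Lemma~\ref{lem:kwise}. Assume
$\elltwo{\Delta}=1$, and let $\Delta_k$ be the operator after $k$ rounds. Note
that $d=2^r\geq t^{10}$. We will use Fact~\ref{fact:conc} only $\poly(t)$
times.

\emph{Rounds one to three.}
By (\ref{eq:round}) and (\ref{eq:round2}), $\Tr[Z^z\Delta_{k+1}]$ and
$d\,\Delta_{k+1}(i,i+s)-\Tr[Z^s\Delta_k]$ are quadratic polynomials in the
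signs of round $k+1$. Their coefficient vectors have norms at most
$\sqrt{2\mu_z(\Delta_k)}$ and $\sqrt2$. So Fact~\ref{fact:conc}(a) gives
\[
|\Tr[Z^z\Delta_{k+1}]|=O\big(t\sqrt{\mu_z(\Delta_k)}\big),
\qquad
d\,|\Delta_{k+1}(i,i+s)|\leq|\Tr[Z^s\Delta_k]|+O(t).
\]
It follows that all the entries of $\Delta_2$ and $\Delta_3$ are $O(t/d)$.
Hence $\mu_z(\Delta_2)=O(t^2/d)$, and
$|\Tr[Z^z\Delta_3]|=O(t^2/\sqrt d)=O(1)$ for all $z$.

\emph{Round four.}
Put $J(s,u):=d\sum_i(-1)^{u\cdot i}|\Delta_4(i,i+s)|^2$. By (\ref{eq:round}),
\[
J(s,u)=\sum_{x_1+x_2+x_3+x_4=u}(-1)^{s\cdot(x_2+x_4)}
\Delta_3(x_1,x_2)\overline{\Delta_3(x_3,x_4)}\,f(x_1)f(x_2)f(x_3)f(x_4).
\]
Each term is $O(t^2/d^2)$. Make this polynomial multilinear using $f(x)^2=1$.
There are at most $d^3$ monomials of degree four, each collecting at most $24$
terms. There are at most $d$ monomials of degree two, each collecting $O(d)$
terms. So the nonconstant part has coefficient norm $O(t^2/\sqrt d)$, and by
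Fact~\ref{fact:conc}(a) its modulus is $O(t^4/\sqrt d)=O(1/t)$. A constant term
occurs only for $u=0$, and its modulus is at most
$|\Tr[Z^s\Delta_3]|^2+2=O(1)$.

Thus $J(s,0)=O(1)$, and $|J(s,u)|=O(1/t)$ for $u\neq0$. Apply Fourier inversion
over the $t$ strings $u$ supported on the last $\log t$ bits. For every $s$ and
every value $y$ of those bits, we get
\begin{equation}
\label{eq:even}
\sum_{i\ \mathrm{ending\ in}\ y}|\Delta_4(i,i+s)|^2=O\left(\frac1{dt}\right).
\end{equation}

\emph{Round five.}
Write $M=\sum_{s\in\mathcal V}\pm Z^s$, where $\mathcal V$ consists of the
$d/(2^at)$ strings supported on the factors $I\pm Z$. By (\ref{eq:round2}),
$\Tr[M\Delta_5]=\sum_{x,x'}N(x',x)f(x')f(x)$. Here $N(x',x)$ is zero unless
$x+x'\in\mathcal V$, and then it is $\Delta_4(x',x)$ times a sign depending on
$x+x'$. The matrix $N$ is traceless and Hermitian. It is block diagonal, with
one block for each of the $t$ values of $y$. By (\ref{eq:even}), each block has
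squared Frobenius norm $O(|\mathcal V|/(dt))=O(2^{-a}t^{-2})$. Therefore
\[
\|N\|_{\rm op}=O(2^{-a/2}/t),\qquad\elltwo{N}=O(2^{-a/2}/\sqrt t),
\]
and Fact~\ref{fact:conc}(b) gives the lemma.
\end{proof}

\subsection{The transform}
Let $r_0=q=\log d_1$. While $r_k>C_4\log t$, put
$m_k=\lfloor\lambda r_k/4\rfloor$ and $r_{k+1}=r_k-m_k$. The $r_k$ decrease
geometrically, so this stops after $K=O(\log q)$ steps, possibly none. At that
point $10\log t\leq r_K\leq C_4\log t$. Define
\[
\tilde U:=F\,W_{r_{K-1}}\cdots W_{r_0},
\]
where $W_{r_k}$ acts on the last $r_k$ qubits and $F$ acts on the last $r_K$.
Let $U$ be $\tilde U$ followed by a reversal of the order of the first
$q-\log t$ qubits. Since $q\leq t$, the cost of $U$ is
\[
\sum_{k<K}O\left(r_k+\frac t{\log t}\right)+O(t)
=O\left(q+\frac{t\log q}{\log t}+t\right)=O(t).
\]
The random choices are uniform permutations on $O(t)$ points in total, and
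$O(t\log t)$ uniform bits. So $U$ is uniform on a multiset of size
$2^{O(t\log t)}$.

For $d_2=2^at$, the reversal turns the operators $\frac{d_1}{d_2}\Pi_j$ into
the tests of order $a$ on $q$ qubits. It therefore suffices to show, for each
such test $M$ and for $\elltwo{\rho}=1$, that
\begin{equation}
\label{eq:goal}
|\Tr[M\tilde U\rho\tilde U^\dagger]-\Tr\rho|=O(2^{-a/2}).
\end{equation}

For $k<K$, let $\mathcal A_k$ be the first $m_k$ of the last $r_k$ qubits. Let
$\mathcal A_K$ be the last $r_K$ qubits. Factor
$M=M_0\otimes\cdots\otimes M_K$ accordingly. Let $a_k$ be the number of qubits
of $\mathcal A_k$ that are among the first $a$. Then $\sum_ka_k=a$, and $M_K$
is a test of order $a_K$. Let $\Delta_0=\rho-(\Tr\rho)I/d_1$, and for $k<K$ put
\[
\Lambda_k=\Tr_{\mathcal A_k}[M_kW_{r_k}\Delta_kW_{r_k}^\dagger],
\qquad e_k=\Tr\Lambda_k,
\qquad\Delta_{k+1}=\Lambda_k-e_k2^{-r_{k+1}}I.
\]
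Each $\Delta_k$ is traceless and Hermitian, and depends only on the earlier
stages. The stages after $W_{r_k}$ do not touch $\mathcal A_k$, and the trace
of each $M_k$ equals its dimension. Hence
\begin{equation}
\label{eq:telescope}
\Tr[M\tilde U\rho\tilde U^\dagger]-\Tr\rho
=\sum_{k<K}e_k+\Tr[M_KF\Delta_KF^\dagger].
\end{equation}

Removing the trace part of an operator does not increase its Frobenius norm. So
Lemmas~\ref{lem:strong} and~\ref{lem:peel} give
\[
\elltwo{\Delta_{k+1}}^2\leq2^{-a_k}(1+2^{-\lambda r_k/4})\elltwo{\Delta_k}^2.
\]
The $r_k$ are distinct positive integers, so the product of the factors
$1+2^{-\lambda r_k/4}$ is $O(1)$. Thus
\begin{equation}
\label{eq:norm}
\elltwo{\Delta_k}=O\big(2^{-(a_0+\cdots+a_{k-1})/2}\big)
\qquad\mbox{for all }k\leq K.
\end{equation}
By Lemma~\ref{lem:final} and (\ref{eq:norm}), the last term of
(\ref{eq:telescope}) is $O(2^{-a/2})$.

It remains to bound the $e_k$. If $M_k=I$, then $e_k=0$. Otherwise the first
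$a$ qubits all lie in $\mathcal A_0\cup\cdots\cup\mathcal A_k$, and so
$a_0+\cdots+a_{k-1}\geq a-m_k$. Since $M_k$ is a signed sum of at most
$2^{m_k}$ Paulis, Lemma~\ref{lem:strong} and (\ref{eq:norm}) give
\[
|e_k|\leq2^{m_k-\lambda r_k}\elltwo{\Delta_k}
=O\big(2^{3m_k/2-\lambda r_k}\,2^{-a/2}\big)
=O\big(2^{-\lambda r_k/2}\,2^{-a/2}\big).
\]
Summing over $k$ proves (\ref{eq:goal}).

For one test, the estimates we used fail with probability
$O((K+1)2^{-4t})$. There are at most $2d_1\leq2^{t+1}$ tests of all orders, so
the total failure probability is at most $2^{-t}$. Proposition~\ref{prop:qjl}
follows. \qed

\end{document}
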